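\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\nor}[1]{\lVert #1\rVert}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\cvon}{\mathrm{CV}_{on}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newtheorem{remark}{Remark}

\title{Online Learning, Memory, and the Price of a Single Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Poggio, Voinea and Rosasco proposed a stability theory for algorithms that,
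like stochastic gradient descent, update a small state and then discard the
example. We determine how many more i.i.d.\ examples such algorithms can need
than batch algorithms, for convex losses that are Lipschitz in an arbitrary
norm on $\R^p$. If the batch rate is $\sqrt{d/n}$, then one pass with five
stored vectors attains the rate $\sqrt{p^{1/3}d^{2/3}/n}$. Conversely, for all
$1\le d\le p$ there is a problem with batch rate $O(\sqrt{d/n})$ on which every
one-pass algorithm needs $p^{1/3}d^{2/3}$ examples, up to logarithmic factors,
to reach constant accuracy. This holds even with quasi-polynomial memory and
unrestricted access to the current loss. In particular, there are problems that
a batch algorithm learns from a constant number of examples, while every
memoryless algorithm with stable updates needs $p^{1/3-o(1)}$.
\end{abstract}

\tableofcontents

\section{Learning, Memory and Sample Size}

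We begin by fixing the learning problems, the two classes of algorithms, and
the scale on which they are compared. The letters $C$ and $c$ denote positive
absolute constants that may change from line to line. Logarithms are natural,
and $|\cdot|$ is the Euclidean norm.

\subsection{Convex Learning Problems}

A \emph{geometry} consists of a seminorm $\nor{\cdot}$ on $\R^p$ and a nonempty
compact convex set $K\subset\R^p$ of hypotheses, normalized so that
$\nor{f-f'}\le1$ for $f,f'\in K$. We write
\[
G=\{g:\ \scal gf\le\nor f\text{ for all }f\in\R^p\},
\qquad W(g)=\max_{f\in K}\scal gf .
\]
An example $z$ determines a loss $V(\cdot,z):\R^p\to\R$ that is convex and
$1$-Lipschitz for $\nor{\cdot}$. Its subgradients therefore lie in $G$. All such
losses are allowed, and we identify an example with its loss.

The examples $z_0,z_1,\dots$ are drawn independently from an unknown
distribution $\rho$ for which the risk $I(f)=\E_zV(f,z)$ is finite. Let $f_K$
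minimize $I$ on $K$. The \emph{excess risk} of an algorithm that returns
$f_n\in K$ after $n$ examples is $\E I(f_n)-I(f_K)$. The algorithm knows the
geometry.

\begin{ex}\label{ex:classical}
Three classical geometries are a Euclidean ball with the Euclidean norm, the
probability simplex with the total variation norm, and the cube $[0,1]^p$ with
the maximum norm.
\end{ex}

\subsection{Batch and One-Pass Algorithms}

A batch algorithm is any measurable, possibly randomized, function of
$(z_0,\dots,z_{n-1})$. Poggio, Voinea and Rosasco \cite{PVR} contrast it with a
\emph{memoryless} algorithm, a recursion $f_{n+1}=A_n(f_n,z_n)$ in which the
current hypothesis is the only record of the past. A real number can encode an
entire sample, so this restriction has force only together with a limit on
precision or on the sensitivity of the updates. We use the first kind of limit,
and deduce results for the second in Corollary~\ref{cor:stable}.

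\begin{defn}\label{def:online}
An \emph{online algorithm} is a recursion
\[
u_{n+1}=A_n(u_n,z_n),\qquad f_n=\pi_n(u_n)\in K,
\]
with $u_0$ fixed. It \emph{uses $s$ bits} up to time $n$ if each of
$u_1,\dots,u_n$ ranges over a set of at most $2^s$ elements. The maps
$A_n,\pi_n$ are arbitrary measurable maps. They may depend on a random seed,
which is not charged to the memory.
\end{defn}

Thus ``online'' refers here to a single pass over i.i.d.\ data. The sequence is
never adversarial, and each update may inspect the whole function
$V(\cdot,z_n)$.

\begin{ex}
Stochastic gradient descent (SGD) and mirror descent, run with polynomial
precision, use $O(p\log(pn))$ bits. So do their averaged, implicit and momentum
versions. Methods that maintain a matrix use $O(p^2\log(pn))$ bits.
\end{ex}

\subsection{Batch Rates and Effective Dimension}

Let $\zeta_i$ be independent standard Gaussians and $\sigma_i$ independent
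uniform signs. Define
\[
\tau=\sup\,\E\,W\Big(\sum_i\sqrt{\lambda_i}\,\zeta_ig_i\Big),
\qquad
r_n=\max_{g_1,\dots,g_n\in G}\E\,W\Big(\sum_{i=1}^n\sigma_ig_i\Big),
\]
where the supremum is over finite families $g_i\in G$ and probability vectors
$\lambda$. We call $\tau^2$ the \emph{effective dimension}. It is at most $p$,
by John's theorem. In Example~\ref{ex:classical} it has order $1$, $\log p$ and
$p$, respectively. Jensen's inequality and the central limit theorem give
\begin{equation}\label{rn}
r_n\le\tau\sqrt{\pi n/2},\qquad \liminf_{n\to\infty} r_n/\sqrt n\ge\tau .
\end{equation}

\begin{proposition}\label{prop:batch}
Let $\mathcal E_n$ be the infimum over batch algorithms of the worst-case
excess risk. Then
\[
\tau/6\ \le\ \sup_{n\ge1}\sqrt n\,\mathcal E_n\ \le\ \sqrt{2\pi}\,\tau .
\]
\end{proposition}

Up to constants, then, ``$\tau^2\le d$'' means that the batch rate is at most
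$\sqrt{d/n}$. The proposition only sets our benchmark, and we do not claim it
as a contribution. A short proof is in Appendix~\ref{app:batch}.

\begin{remark}\label{rem:compare}
The expectation of a convex function of a centered Gaussian vector is monotone
in the covariance: add an independent Gaussian and apply Jensen's inequality.
Consequently, if $G=\conv(\pm Y)$, it suffices to take $g_i\in Y$ in the
definition of $\tau$.
\end{remark}

\subsection{Stability, Memory and Optimality}

Leave-one-out stability characterizes the consistency of empirical risk
minimization \cite{PRMN}. The note \cite{PVR} introduced an online counterpart,
$\cvon$ stability, which bounds the expected decrease of $V(\cdot,z_n)$ during
the $n$th update, and related it to the convergence of SGD. The analogy raises a
quantitative question: \emph{can an algorithm that discards its examples always
learn as fast as one that keeps them?}

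The known evidence points towards a positive answer. Mirror descent has nearly
optimal adversarial regret in every symmetric geometry \cite{SST}. Under further
geometric assumptions it is also nearly optimal for i.i.d.\ data
\cite{Sridharan}. For smooth strongly convex problems, a single pass can match
empirical risk minimization asymptotically \cite{FGKS}. For batch bounds in
general norms see \cite{CLY}, and for oracle complexity in general geometries
see \cite{BGMM}.

In the other direction, memory lower bounds are known for parity learning
\cite{Raz}, linear regression \cite{SSV} and first-order optimization
\cite{MSSV,MNS}. They concern memory below the square of the dimension. Closer in
technique to our lower bound are the pointer-chasing arguments for random-order
streams \cite{CCM}, planar linear programming \cite{AKZ} and continual learning
\cite{CPP}.

We show that the answer is negative, and we find the worst-case gap. For a fixed
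small accuracy, effective dimension at most $d$, and any polynomial memory
budget of at least $Cp\log(2p)$ bits, the worst-case number of examples is
\[
\Theta(d)\quad\text{in batch},\qquad\qquad
\widetilde\Theta\big(p^{1/3}d^{2/3}\big)\quad\text{in one pass},
\]
where the tilde hides powers of $\log p$. To our knowledge, neither the upper
nor the lower bound for one pass was known.

\section{The Price of a Single Pass}

We first give an online algorithm for every geometry, and then prove a
converse. Throughout, $1\le d\le p$.

\subsection{Smoothing and a Mirror Map}\label{sec:prelim}

Fix a geometry with $\tau^2\le d$. Losses are constant along the kernel of the
seminorm. We factor the kernel out, which can only lower the dimension, and
assume that $\nor\cdot$ is a norm. We use three standard facts; see \cite{AGM}
for the first two and \cite{BC} for the third.

\begin{itemize}
\item \emph{John's theorem.} In suitable coordinates, $G$ lies in the Euclidean
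unit ball and the identity matrix equals $\sum_ic_ig_ig_i^\top$, with
$g_i\in G$, $c_i\ge0$ and $\sum_i c_i\le p$. We work in these coordinates. For a
standard Gaussian vector $\zeta$ we then have $\E W(\zeta)\le\sqrt{dp}$.

\item \emph{Sudakov's inequality.} If the points of $\mathcal C\subset K$ are
at Euclidean distance at least $t$ from each other, then
$t\sqrt{\log|\mathcal C|}\le C\,\E W(\zeta)$. Set
\[
T=\big\lceil(p/d)^{1/3}\big\rceil,
\]
and take a maximal such set for $t=T\sqrt d$. Every point of $K$ is within
$T\sqrt d$ of $\mathcal C$, and
\begin{equation}\label{entropy}
\log|\mathcal C|\le Cp/T^2\le CdT .
\end{equation}

\item \emph{Moreau smoothing.} For $\epsilon>0$ let
$U(f,z)=\min_{h\in\R^p}\{V(h,z)+|h-f|^2/(2\epsilon)\}$. Then
$V-\epsilon/2\le U\le V$. The function $U(\cdot,z)$ is convex, and its gradient
lies in $G$ and is $(1/\epsilon)$-Lipschitz in the Euclidean norm. Hence
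\begin{equation}\label{cocoercive}
\frac\epsilon2\,|\nabla U(f,z)-\nabla U(h,z)|^2
\le U(f,z)-U(h,z)-\scal{\nabla U(h,z)}{f-h}.
\end{equation}
\end{itemize}

The next lemma provides a mirror map whose steps split into two parts. One part
is controlled in the norm in which the losses are Lipschitz. The other is
controlled in the norm in which they have been smoothed.

\begin{lemma}\label{lem:mirror}
For each $\epsilon>0$ there are maps $\Phi:\R^p\to\R$ and $x:\R^p\to K$ with
the following properties.
\begin{enumerate}
\item[(i)] $\Phi(0)=0$, and $\Phi(\theta)\ge\scal\theta f-CdT^2/\epsilon$ for
all $\theta$ and all $f\in K$.
\item[(ii)] For all $\theta,\theta'$ we can write $x(\theta')-x(\theta)=v+w$
with
\[
\scal{\theta-\theta'}{x(\theta')}
\le\Phi(\theta)-\Phi(\theta')-\frac{2T}\epsilon\nor v^2-\frac3\epsilon|w|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $y\in\mathcal C$ let
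$\phi_y(\theta)=\max_{f\in K}\{\scal\theta f-\frac3\epsilon|f-y|^2\}$, with
maximizer $x_y$. Let $q$ be the probability vector with $q_y$ proportional to
$\exp(\epsilon\phi_y(\theta)/T)$. Put
\[
\Phi(\theta)=\frac T\epsilon\log\Big(\frac1{|\mathcal C|}
\sum_y e^{\epsilon\phi_y(\theta)/T}\Big),
\qquad x(\theta)=\sum_yq_yx_y .
\]
Since $\mathcal C\subset K$, we have $\Phi(0)=0$. The inequality in (i) follows
from \eqref{entropy} by keeping only the term for which $y$ is nearest to $f$.

For (ii), let primes denote the quantities at $\theta'$. Averaging
$\log(q'_y/q_y)$ under $q'$ gives
\[
\Phi(\theta)-\Phi(\theta')
=\sum_yq'_y\big(\phi_y(\theta)-\phi_y(\theta')\big)+\frac T\epsilon\KL(q'\|q).
\]
By strong concavity of the objective that defines $\phi_y(\theta)$,
\[
\phi_y(\theta)-\phi_y(\theta')\ge
\scal{\theta-\theta'}{x'_y}+\frac3\epsilon|x'_y-x_y|^2 .
\]
Take $w=\sum_yq'_y(x'_y-x_y)$ and $v=\sum_y(q'_y-q_y)x_y$. Then
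$|w|^2\le\sum_yq'_y|x'_y-x_y|^2$. Since $K$ has diameter at most one, $\nor v$
is at most the total variation distance between $q$ and $q'$. Pinsker's
inequality gives $2\nor v^2\le\KL(q'\|q)$, which proves (ii).
\end{proof}

\subsection{An Online Algorithm for Every Geometry}

\begin{theorem}\label{thm:upper}
Every geometry in $\R^p$ with $\tau^2\le d$ admits a deterministic online
algorithm such that, for every $\rho$ and every $n\ge1$,
\[
\E I(f_n)-I(f_K)\le C\sqrt{\frac{p^{1/3}d^{2/3}}{n}} .
\]
The algorithm stores five vectors and uses $Cp\log(2pn)$ bits up to time $n$.
\end{theorem}

The algorithm adapts accelerated variance reduction \cite{AZ,ZSC} to a stream,
with fresh examples for the reference gradient as in \cite{FGKS}. Applying such
a method to Moreau envelopes follows \cite{WS}, and the separate treatment of
smooth and nonsmooth errors follows \cite{Lan}. We also use the observation of
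\cite{dA} that gradient errors which are uniformly small on $K$ need not
accumulate under acceleration. This is where the batch rate enters: it bounds
precisely that kind of error for the reference gradient.

\begin{proof}
We first work in exact arithmetic.

\medskip\noindent\emph{One stage of the algorithm.}
A stage takes an integer $B\ge1$ and a point $\bar f_0\in K$. It sets
$\epsilon=\sqrt{d/B}$ and uses $U,\Phi,x$ for this $\epsilon$. Define
\[
\gamma_j=j+1,\qquad \Gamma_0=2,\qquad \Gamma_j=\Gamma_{j-1}+\gamma_j,
\qquad \alpha_j=\gamma_j/\Gamma_j .
\]
Then $\Gamma_j=1+(j+1)(j+2)/2$, so for $1\le j\le T$,
\begin{equation}\label{weights}
\alpha_j\le\tfrac12,\qquad \gamma_j\alpha_j\le2,\qquad \gamma_j\le2T .
\end{equation}
Start with $\theta=0$. For $j=1,\dots,T$, write $\bar f=\bar f_{j-1}$ and
$\alpha=\alpha_j$, and run the following epoch.
\begin{enumerate}
\item Read $B$ examples, and let $\hat g$ be the average of their gradients
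$\nabla U(\bar f,z)$.
\item For each of the next $B$ examples $z$, compute
\begin{align*}
h&=(1-\alpha)\bar f+\alpha x(\theta),&
g&=\nabla U(h,z)-\nabla U(\bar f,z)+\hat g,\\
\theta'&=\theta-\gamma_jg,&
h'&=(1-\alpha)\bar f+\alpha x(\theta'),
\end{align*}
and replace $\theta$ by $\theta'$.
\item Let $\bar f_j$ be the average of the $B$ points $h'$.
\end{enumerate}
The stage reads $2BT$ examples and returns $\bar f_T$. We claim that
\begin{equation}\label{stage}
\E I(\bar f_T)-I(f_K)\le\tfrac12\big(\E I(\bar f_0)-I(f_K)\big)+C\epsilon .
\end{equation}

\medskip\noindent\emph{One update.}
Let $J(f)=\E_zU(f,z)$, $x=x(\theta)$ and $x'=x(\theta')$. Write $x'-x=v+w$ as
in Lemma~\ref{lem:mirror}, so that $h'=h+\alpha w+\alpha v$. Let
$\ell(f)=J(h)+\scal{\nabla J(h)}{f-h}$ and $D=J(\bar f)-\ell(\bar f)\ge0$. Using
smoothness along $w$ and the Lipschitz property along $v$,
\[
J(h')\le J(h+\alpha w)+\alpha\nor v
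\le\ell(h')+\frac{\alpha^2}{2\epsilon}|w|^2+2\alpha\nor v .
\]
Since $\ell$ is affine and $\ell(f_K)\le J(f_K)$, it follows that
\begin{equation}\label{descent}
\begin{split}
J(h')-J(f_K)\le{}&(1-\alpha)\big(J(\bar f)-J(f_K)-D\big)\\
&+\alpha\scal{\nabla J(h)}{x'-f_K}
+\frac{\alpha^2}{2\epsilon}|w|^2+2\alpha\nor v .
\end{split}
\end{equation}

Now write $g=\nabla J(h)+\xi+e$, where $e=\hat g-\nabla J(\bar f)$ and
\[
\xi=\nabla U(h,z)-\nabla U(\bar f,z)-\nabla J(h)+\nabla J(\bar f)\in4G .
\]
Given the past, $\xi$ has mean zero, and by \eqref{cocoercive} its second
moment is at most $2D/\epsilon$. We have
\[
\scal{\nabla J(h)}{x'-f_K}
=\scal g{x'-f_K}-\scal e{x'-f_K}-\scal\xi{x-f_K}-\scal\xi{v+w}.
\]
The second term on the right is at most $W(e)+W(-e)$. Symmetrization,
conditionally on $\bar f$, and \eqref{rn} give
\[
\E[W(e)+W(-e)]\le4r_B/B\le6\epsilon .
\]
The third term has mean zero. For the fourth,
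\[
\alpha|\scal\xi{v+w}|\le4\alpha\nor v+\frac\epsilon4|\xi|^2
+\frac{\alpha^2}\epsilon|w|^2 .
\]
The conditional mean of $\frac\epsilon4|\xi|^2$ is at most $D/2$, which is
cancelled by the term $-(1-\alpha)D$ in \eqref{descent}. Put
$\Delta_j=\E J(\bar f_j)-J(f_K)$. Multiplying \eqref{descent} by $\Gamma_j$ and
using $\gamma_j\alpha_j\le2$, we obtain
\[
\Gamma_j\,\E[J(h')-J(f_K)]\le\Gamma_{j-1}\Delta_{j-1}+6\gamma_j\epsilon
+\E\Big[\scal{\theta-\theta'}{x'-f_K}+6\gamma_j\nor v+\frac3\epsilon|w|^2\Big].
\]
Let $\Psi(\theta)=\Phi(\theta)-\scal\theta{f_K}$. By
Lemma~\ref{lem:mirror}(ii) and \eqref{weights}, the expression in the last
bracket is at most
\[
\Psi(\theta)-\Psi(\theta')+6\gamma_j\nor v-\frac{2T}\epsilon\nor v^2
\le\Psi(\theta)-\Psi(\theta')+9\gamma_j\epsilon .
\]

\medskip\noindent\emph{Summing the updates.}
Let $\theta_j$ be the value of $\theta$ after epoch $j$, with $\theta_0=0$.
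Averaging over the epoch and using the convexity of $J$ gives
\begin{equation}\label{epoch}
\Gamma_j\Delta_j\le\Gamma_{j-1}\Delta_{j-1}
+\frac1B\E[\Psi(\theta_{j-1})-\Psi(\theta_j)]+15\gamma_j\epsilon .
\end{equation}
By Lemma~\ref{lem:mirror}(i),
$\Psi(0)-\Psi(\theta_T)\le CdT^2/\epsilon=C\epsilon BT^2$. Therefore
\[
\Gamma_T\Delta_T\le2\Delta_0+C\epsilon T^2+15\epsilon\Gamma_T .
\]
Since $\Gamma_T\ge\max\{4,T^2/2\}$ and $I-\epsilon/2\le J\le I$, this proves
\eqref{stage}.

Run stages $i=0,1,2,\dots$ with $B=2^i$. The first starts from a fixed point of
$K$, and each later one starts from the output of its predecessor. At every
time, let $f_n$ be the input of the current stage. The initial excess risk is
at most $1\le\sqrt d$. By \eqref{stage} and induction, the input of stage $i$
has excess risk at most $C\sqrt{d/2^i}$. During stage $i$ we have
$n\le4T\,2^i$, so the excess risk of $f_n$ is at most $C\sqrt{dT/n}$. This is
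the stated rate, because $T\le2(p/d)^{1/3}$.

\medskip\noindent\emph{Finite precision.}
The five stored vectors are $\bar f_0$, $\bar f$, the running average of the
points $h'$, the running average that forms $\hat g$, and $\theta$. The position
within the schedule is determined by $n$.

Let $\eta=1/(B^2T)$, so that $\eta\le\epsilon/(BT)$. After each update, round
the last three vectors to $\eta$-nets of $K$, $G$ and $7BT^2G$, respectively.
The first net is taken in $\nor\cdot$ and the other two in the dual norm. Each
net is contained in its set, and by the volume bound it can be chosen with at
most $(CBT)^{Cp}$ points. An update moves $\theta$ by at most $6T+\eta\le7T$ in
the dual norm, so $\theta$ stays in $7BT^2G$.

Each running average is now perturbed by at most $B\eta$. Take
$g=(\theta-\theta')/\gamma_j$ with the rounded $\theta'$. Rounding then adds to
$e$ a vector of dual norm at most $(B+1)\eta\le2\epsilon$, which increases the
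pathwise bound $W(e)+W(-e)$ by at most $2\epsilon$. The error in $\bar f_j$ adds
at most $\Gamma_j\epsilon/T$ to \eqref{epoch}. Thus \eqref{stage} holds with a
larger constant. Finally, $BT\le\max\{n,2p\}$ at time $n$, which gives the
memory bound.
\end{proof}

\begin{remark}
The running average of the outputs has the same rate, by convexity. At step $n$
it changes every loss by at most $1/(n+1)$. The bound on the size of the gap in
$\cvon$ stability therefore costs only one more vector. We make no claim about
the sign of the gap.
\end{remark}

\subsection{A Converse}

The factor $p^{1/3}d^{2/3}$ cannot be improved by more than logarithms, even
with far more memory.

\begin{theorem}\label{thm:lower}
For every integer $s\ge1$ there is a geometry in $\R^p$ with $\tau^2\le d$ and
the following property. If
\begin{equation}\label{nbound}
n\le\frac{c\,p^{1/3}d^{2/3}}{\Lambda},\qquad
\Lambda=\log(2p)\,\big(\log(2ps)\big)^{1/3},
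\end{equation}
then every online algorithm that uses $s$ bits up to time $n$ has excess risk at
least $1/136$ for some finitely supported $\rho$.
\end{theorem}

The difficulty is to make a few losses hard for online algorithms, while
keeping the dimension small and \emph{all} convex Lipschitz losses easy for a
batch algorithm. We use two lemmas, proved in Appendix~\ref{app:aux}.

The first concerns the $b$-ary tree of depth $m$, whose nodes are the words of
length at most $m$ over $\{1,\dots,b\}$. Each internal node points to one of its
children, chosen uniformly and independently. Player $a\in\{0,1\}$ owns the
pointers at depths congruent to $a$ modulo $2$. Following the pointers from the
root leads to a leaf $\omega^*$.

\begin{lemma}[Pointer jumping]\label{lem:pointer}
Let $m=2r+1$ and $b=(100m^3s)^2$. Fix $a_1,\dots,a_r\in\{0,1\}$ and $u_0$.
Suppose that each $u_i$ takes at most $2^s$ values and is a function of
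$u_{i-1}$ and of the pointers of player $a_i$. If $q$ is a probability vector on
the leaves determined by $u_r$, then $\E q(\omega^*)\le1/5$.
\end{lemma}

The second strengthens the Johnson--Lindenstrauss lemma \cite{JL}. That lemma
bounds each error in an inner product by $CR^2\sqrt{\log N/p}$. We need almost
the same bound for all Gaussian averages of the errors. Deriving it from the
entrywise bound would lose a factor $\sqrt{\log N}$, and with it the exponent
$1/3$.

\begin{lemma}[Projection]\label{lem:proj}
Let $N\ge3$ and $p\ge\log N$. Let $X$ and $Y$ be sets of at most $N$ vectors of
length at most $R$ in a Euclidean space. There is a linear map $M$ into $\R^p$
such that, for every probability vector $\lambda$ on $Y$ and
$\xi=\sum_y\sqrt{\lambda_y}\,\zeta_y\,y$,
\begin{equation}\label{proj}
\E\max_{x\in X}\big|\scal{Mx}{M\xi}-\scal x\xi\big|
\le CR^2\sqrt{\frac{\log N\,\log^3(2p)}p}.
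\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $k=\lfloor d\rfloor$, $p_0=\lfloor p/k\rfloor$ and
$\mu=c_1(p/d)^{1/3}/\Lambda$, where $c_1$ is a small absolute constant. We first
construct a \emph{block}. It consists of a seminorm and a compact convex set
$K_0$ in $\R^{p_0}$, a random pair of convex $1$-Lipschitz losses $V_0,V_1$, and
an integer $r\ge0$ with $r+1\ge\mu/3$. It has two properties.
\begin{itemize}
\item[(a)] The diameter of $K_0$ and its quantity $\tau$ are at most $17$.
\item[(b)] If a deterministic $s$-bit algorithm reads at most $r$ losses
$V_{a_1},V_{a_2},\dots$, with the indices $a_i$ fixed in advance, then its
expected excess risk for $I_0=(V_0+V_1)/2$ is at least $1/4$.
\end{itemize}
If $\mu<3$, take $r=0$ and $K_0=[0,1]$ in one coordinate. Let both losses equal
$f$, or both equal $1-f$, with probability $1/2$ each. From now on assume
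$\mu\ge3$, and let $m=2r+1$ be the largest odd integer not exceeding $\mu$. Take
the tree of Lemma~\ref{lem:pointer}.

\medskip\noindent\emph{Encoding the tree.}
Assign orthonormal vectors $e_v$ to the nodes. For a leaf $\omega$, let
$\omega|j$ be its ancestor at depth $j$, and put
\[
x_\omega=\sum_{j=0}^me_{\omega|j},\qquad
y^a_\omega=\sum_{\substack{0\le j<m\\ j\equiv a\ (\mathrm{mod}\ 2)}}
\big(e_{\omega|j}-e_{\omega|(j+1)}\big).
\]
Let $X$ and $Y$ be the two resulting sets. They have at most $N=2b^m$ elements,
each of squared length at most $m+1$. The inner product
$\scal{y^a_\omega}{x_\nu}$ equals $1$ if the paths to $\omega$ and $\nu$
separate at a node of player $a$, and equals $0$ otherwise.

Order the leaves in two ways. Let $<$ be the lexicographic order, and let
$\prec$ be the lexicographic order with the children of each node of odd depth
reversed. Two distinct leaves separate at an even depth exactly when the two
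orders agree on them. Thus
\begin{equation}\label{quadrants}
\begin{aligned}
\scal{y^0_\omega}{x_\nu}&=\mathbf 1[\omega<\nu,\ \omega\prec\nu]
+\mathbf 1[\omega>\nu,\ \omega\succ\nu],\\
\scal{y^1_\omega}{x_\nu}&=\mathbf 1[\omega<\nu,\ \omega\succ\nu]
+\mathbf 1[\omega>\nu,\ \omega\prec\nu].
\end{aligned}
\end{equation}

Given any two linear orders and coefficients with $\sum c_\omega^2\le1$, let
$H_{ij}$ be the sum of $c_\omega\zeta_\omega$ over the leaves whose two ranks are
at most $i$ and $j$. Then $\max_j|H_{ij}|$ is a submartingale in $i$, and for the
last value of $i$ the sequence $H_{ij}$ is a martingale in $j$. Two applications
of Doob's $L^2$ inequality give $\E\max_{i,j}H_{ij}^2\le16$. Applying this to
the four terms in \eqref{quadrants}, we get, for every $\xi$ as in
Lemma~\ref{lem:proj},
\begin{equation}\label{sixteen}
\E\max_{x\in X}|\scal x\xi|\le16 .
\end{equation}

\medskip\noindent\emph{Reducing the dimension.}
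We have $\log N\le Cm\log(2ps)$ and $p_0\ge p/(2d)$, so
\[
\frac{(m+1)^2\log N\,\log^3(2p_0)}{p_0}
\le\frac{Cm^3\Lambda^3d}{p}\le Cc_1^3 .
\]
For $c_1$ small, $p_0\ge\log N$, and Lemma~\ref{lem:proj} gives a map $M$ into
$\R^{p_0}$ for which the left side of \eqref{proj} is at most $1/30$. Taking
$\lambda$ to be a point mass yields
\begin{equation}\label{entry}
|\scal{Mx}{My}-\scal xy|\le1/20\qquad(x\in X,\ y\in Y).
\end{equation}
Set $K_0=\conv(MX)$ and $\nor f_0=\max_{y\in Y}|\scal{My}f|$. Property (a)
follows from \eqref{proj}, \eqref{sixteen}, \eqref{entry} and
Remark~\ref{rem:compare}.

\medskip\noindent\emph{The two losses.}
Let $L_a$ be the set of leaves whose paths follow the pointer at every node of
player $a$ that they visit. This set depends only on the pointers of player $a$,
and it contains $\omega^*$. Define
\[
V_a(f)=\max_{\omega\in L_a}\scal{My^a_\omega}f .
\]
This loss is convex and $1$-Lipschitz. Two leaves of $L_a$ cannot separate at a
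node of player $a$, so \eqref{entry} gives $I_0(Mx_{\omega^*})\le1/20$.

For each possible output $f\in K_0$, fix a representation
$f=\sum_\nu q(\nu)Mx_\nu$ with $q$ a probability vector. Use $\omega=\omega^*$
in both maxima. Since
$\scal{y^0_{\omega^*}+y^1_{\omega^*}}{x_\nu}=\mathbf 1[\nu\ne\omega^*]$, we get
\[
I_0(f)\ge\frac{1-q(\omega^*)}2-\frac1{20}.
\]
Apply Lemma~\ref{lem:pointer}, padding a shorter sequence with updates that do
nothing. The expected excess risk is at least $\frac25-\frac1{10}\ge\frac14$.
This proves (b).

\medskip\noindent\emph{A product of blocks.}
Let $K=K_0^k$, padded with zero coordinates to lie in $\R^p$, and let
\[
\nor f=\frac1{17}\max_{i\le k}\nor{f^{(i)}}_0 .
\]
The diameter is at most one. The set $G$ is the convex hull of the rescaled
gradient sets of the blocks. A family of generators that gives total weight
$\lambda_i$ to block $i$ has Gaussian average at most
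$\sum_i\sqrt{\lambda_i}\le\sqrt k$. Hence $\tau^2\le d$.

Draw the pairs $(V_0^{(i)},V_1^{(i)})$ independently. Let $\rho$ choose $(i,a)$
uniformly and return the loss $f\mapsto V_a^{(i)}(f^{(i)})/17$. The excess risk
is $1/(17k)$ times the sum of the excess risks of the blocks, each of which is
nonnegative.

Fix $i$. Condition on the seed of the algorithm, on the sequence of indices
drawn, and on the losses of all other blocks. Updates made on the other blocks
are now fixed maps of the state. The algorithm thus becomes a deterministic
$s$-bit algorithm that reads only the $n_i$ losses from block $i$, and (b)
applies whenever $n_i\le r$. For $c\le c_1/12$, condition \eqref{nbound} gives
$n\le d\mu/12\le k(r+1)/2$. By Markov's inequality, $\P(n_i\le r)\ge1/2$. The
excess risk averaged over $\rho$ is therefore at least
$\frac1{17}\cdot\frac12\cdot\frac14=\frac1{136}$, and some $\rho$ attains this
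bound.
\end{proof}

The theorem also covers exact real arithmetic, provided that the updates are
stable, even in a very weak sense, or that they use only gradients.

\begin{corollary}\label{cor:stable}
Let $Q\ge1$ be an integer. Theorem~\ref{thm:lower} holds, with $Q$ in place of
$s$ in \eqref{nbound} and $1/200$ in place of $1/136$, for both of the following
classes.
\begin{enumerate}
\item[(i)] Memoryless algorithms $f_{t+1}=A_t(f_t,z_t)\in K$ such that, for all
$t,z,f,f'$,
\[
\nor{A_t(f,z)-A_t(f',z)}\le2^Q\nor{f-f'}.
\]
\item[(ii)] Algorithms with unlimited memory that access each loss through at
most $Q$ queries for a value and a subgradient before passing to the next loss.
The oracle chooses the subgradient when it is not unique.
\end{enumerate}
\end{corollary}

\begin{proof}
We may assume $n\le p$. In case (i), round each iterate to a net of $K$ with
mesh $\eta=2^{-Qn}/1000$. The last iterate moves by at most
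$\eta\sum_{t<n}2^{Qt}\le1/1000$, and the rounded algorithm uses at most $Cp^2Q$
bits.

For case (ii), note that every loss in the proof above is a maximum of affine
functions from a fixed list of at most $Cpe^p$ functions. Let the oracle use the
first maximizer in the list. The indices of the functions used, together with
the seed, determine the whole run. They occupy at most $Cp^2Q$ bits.

In both cases apply the construction with $s=\lceil Cp^2Q\rceil$.
\end{proof}

Take $d=1$ and $Q$ polynomial in $p$. Then a batch algorithm has excess risk at
most $\sqrt{2\pi/n}$ for every distribution. Yet every algorithm in
Corollary~\ref{cor:stable}, including SGD with any step sizes, preconditioner or
mirror map, needs $p^{1/3-o(1)}$ examples to guarantee excess risk below
$1/200$.

\appendix

\section{Remarks: scope of the results}

\begin{itemize}
\item The two theorems match, up to logarithms, at constant accuracy. Hence they
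determine the best constant in a bound of order $n^{-1/2}$ valid for all $n$.
They do not determine the online rate when $n$ is much larger than
$p^{1/3}d^{2/3}$.

\item Only memory is restricted. We do not claim that the mirror map of
Lemma~\ref{lem:mirror} can be evaluated efficiently. The hard losses have long
descriptions. This is unavoidable, since otherwise the sample could be stored.

\item As in \cite{SST,BGMM}, the set $K$ need not be the unit ball of the norm.
The lower bound uses this freedom. Its seminorm can be turned into a norm by
adding a small multiple of $|\cdot|$, since property (a) holds with room to
spare.

\item Before the projection, the hard problem has a familiar form. Place each
leaf in the plane at its pair of ranks for $<$ and $\prec$. Let $K$ be the
probability vectors on these points, with the bivariate Kolmogorov--Smirnov
norm, that is, the largest absolute mass of a quadrant. The argument for
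\eqref{sixteen} gives $\tau\le16$, and by \eqref{quadrants} the unprojected
losses $V_a/2$ are $1$-Lipschitz. So for any $n$ and $s$ there is a finite planar
set on which the batch excess risk is at most $C/\sqrt n$, while every $s$-bit
algorithm has worst-case excess risk at least $1/5$.
\end{itemize}

\section{Batch Rates, Pointer Jumping and Random Projections}\label{app:aux}

\subsection{The Batch Benchmark}\label{app:batch}

The upper bound averages empirical minimizers over subsamples, as in bagging
\cite{Breiman}. For the optimality of bagging in classification see
\cite{Larsen}, and for a leave-one-out analysis of random subsamples see
\cite{HS}. Tangent functions are used to reduce convex losses to linear ones in
\cite{CLY}. The lower bound is a standard random-sign argument; compare
\cite{Sridharan}.

\begin{proof}[Proof of Proposition~\ref{prop:batch}]
For each subset of the sample, take the minimizer over $K$ of its total loss
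that has least Euclidean norm. Let $f_n$ be the average of these points over all
$2^n$ subsets.

Fix $z_0,\dots,z_n$, draw signs $\sigma_0,\dots,\sigma_n$, and let $\hat f$ be
the minimizer for the subset $\{i:\sigma_i=-1\}$. Then
$f^i=\E_\sigma[\hat f\mid\sigma_i=1]$ is the output of the algorithm when $z_i$
is left out. Let $\ell_i\le V(\cdot,z_i)$ be an affine function that agrees with
the loss at $f^i$, and let $g_i\in G$ be its slope. It does not depend on the
signs, so
\[
V(f^i,z_i)=\E_\sigma[(1+\sigma_i)\ell_i(\hat f)]
=\E_\sigma[(1-\sigma_i)\ell_i(\hat f)]+2\,\E_\sigma[\sigma_i\scal{g_i}{\hat f}].
\]
By the definition of $\hat f$,
\[
\sum_i(1-\sigma_i)\ell_i(\hat f)\le\sum_i(1-\sigma_i)V(\hat f,z_i)
\le\sum_i(1-\sigma_i)V(f_K,z_i).
\]
Hence $\sum_iV(f^i,z_i)\le\sum_iV(f_K,z_i)+2r_{n+1}$. Taking the expectation
over the sample gives $\mathcal E_n\le2r_{n+1}/(n+1)$.

Next let $g_1,\dots,g_n$ attain $r_n$. Draw signs $\sigma_{ij}$ for $i\le n$ and
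$j\le3$, and let $\rho$ be uniform on the $3n$ losses
$f\mapsto-\sigma_{ij}\scal{g_i}f$. The sum $\sum_j\sigma_{ij}$ is a uniform sign
times an independent variable of mean $3/2$. By Jensen's inequality,
$-\E I(f_K)\ge r_n/(2n)$. An algorithm sees at most $n$ of the signs, and the
others are independent of its output, so $-\E I(f_n)\le r_n/(3n)$. Thus
$\mathcal E_n\ge r_n/(6n)$. Both claims now follow from \eqref{rn}.
\end{proof}

\subsection{The Pointer Jumping Lemma}

This is a version for trees of the argument of Nisan and Wigderson \cite{NW};
see also \cite{CCM}.

\begin{proof}[Proof of Lemma~\ref{lem:pointer}]
Let $P_v$ be the pointer at $v$, and let $v_0,\dots,v_m=\omega^*$ be the path
from the root. Consider a deterministic protocol with rounds $j=1,\dots,m-1$. In
round $j$ the owner of depth $j$ sends an $s$-bit message, and then the other
player announces $P_{v_{j-1}}$, which reveals $v_j$. Such a protocol can compute
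$u_r$: in rounds $2i-1$ and $2i$, player $a_i$ performs the $i$th update and the
other player repeats the current state.

Let $\Pi_j$ be the transcript after round $j$, and $\Pi_j^-$ the transcript just
before the announcement in that round. Let $\delta_j$ be the expected total
variation distance between the law of $P_{v_j}$ given $\Pi_j$ and the uniform
law. Then $\delta_0=0$.

The inputs consistent with a transcript form a product set, so the two players'
inputs stay independent given any transcript. In particular, a message does not
change the conditional law of the listener's input. Hence $P_{v_{j-1}}$ has the
same law given $\Pi_j^-$ as given $\Pi_{j-1}$. Likewise, for each child $v$ of
$v_{j-1}$, the pointer $P_v$ has the same law given $\Pi_j$ as given $\Pi_j^-$.
Let $t_v\in[0,1]$ be the distance of this last law from uniform. Summing over
the $b$ children,
\[
\delta_j=\E\sum_v\P(v_j=v\mid\Pi_{j-1})\,t_v
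\le\delta_{j-1}+\E\,\frac1b\sum_vt_v .
\]

Relative entropy with respect to a product measure is at least the sum of the
relative entropies of the marginals. By Pinsker's inequality, $2\sum_vt_v^2$ is
therefore at most the relative entropy of the conditional law of all pointers,
given $\Pi_j^-$, with respect to the uniform law. The expectation of that
quantity is the entropy of $\Pi_j^-$, which is at most
$m(s+\log b)\le2m\sqrt b$. By the Cauchy--Schwarz inequality,
\[
\delta_j-\delta_{j-1}\le\big(m/\sqrt b\big)^{1/2}\le\frac1{10m}.
\]
Since $q$ is determined by $\Pi_{m-1}$, we conclude that
$\E q(\omega^*)\le1/b+\delta_{m-1}\le1/5$.
\end{proof}

\subsection{The Projection Lemma}

Besides Bernstein's inequality, we use two standard Gaussian estimates
\cite{Vershynin}. A $p\times k$ standard Gaussian matrix has expected operator
norm at most $\sqrt p+\sqrt k$. If a closed set has standard Gaussian measure at
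least $1/2$, then the points at distance more than $t$ from it have measure at
most $e^{-t^2/2}$.

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By scaling, assume $R=1$. Let $M$ have independent $N(0,1/p)$ entries, and
define the seminorm
\[
\psi_M(u)=\max_{x\in X}|\scal{Mx}{Mu}-\scal xu| .
\]
We first bound $\psi_M$ on the subspaces spanned by few elements of $Y$. We then
split $\xi$ among such subspaces.

\medskip\noindent\emph{Subspaces spanned by elements of $Y$.}
Let $P$ be the orthogonal projection onto the span of $k$ elements of $Y$, where
$1\le k\le p$ and repetitions are allowed. Let $\zeta$ be a standard Gaussian
vector. For fixed $x$ and $u$, the variable $\scal{Mx}{Mu}-\scal xu$ is an
average of $p$ independent centered variables with subexponential norm at most
$C|u|$. Since $p\ge\log N$, Bernstein's inequality gives
$\E_M\psi_M(u)\le C|u|\sqrt{\log N/p}$. Also $\E\nor{MP}_{op}\le2$. By Markov's
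inequality, the set
\[
\mathcal A_P=\Big\{M':\ \E_\zeta\psi_{M'}(P\zeta)\le C\sqrt{k\log N/p},\ \
\nor{M'P}_{op}\le8\Big\}
\]
has probability at least $1/2$ for a suitable $C$. Except with probability
$N^{-3k}$, the Frobenius distance from $M$ to $\mathcal A_P$ is thus at most
$\sqrt{6k\log N/p}$. There are at most $N^k$ choices of the $k$ elements, and
$\sum_{k\ge1}N^{-2k}\le1/8$. Moreover, $|Mu|\le4$ for all $u\in X\cup Y$, except
with probability $2Ne^{-9p/2}<1/8$. Fix a matrix $M$ for which none of these
exceptions occurs.

Given $P$, write $M=M'+\Delta$ with $M'\in\mathcal A_P$ and
$\nor\Delta_F\le\sqrt{6k\log N/p}$. Since
$M^\top M-M'^\top M'=M^\top\Delta+\Delta^\top M'$,
\[
\psi_M(P\zeta)\le\psi_{M'}(P\zeta)+4|\Delta P\zeta|+|\Delta^\top M'P\zeta| .
\]
The last two terms have total expectation at most $12\nor\Delta_F$. Therefore,
for all these projections simultaneously,
\begin{equation}\label{subspace}
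\E_\zeta\psi_M(P\zeta)\le C\sqrt{k\log N/p}.
\end{equation}

\medskip\noindent\emph{A greedy chain of subspaces.}
Fix $\lambda$. Let $\tilde y=(y,My)/5$, so that $|\tilde y|\le1$, and let
$\tilde\xi=(\xi,M\xi)/5$. We choose elements of $Y$ one at a time. Let $Q_k$ be
the orthogonal projection onto the span of the first $k$ chosen vectors
$\tilde y$, with $Q_0=0$. Let $\Sigma_k$ be the covariance of
$\tilde\xi-Q_k\tilde\xi$. Put $q=\lceil\log p\rceil\ge1$. We claim that the
choices can be made so that
\begin{equation}\label{greedy}
\nor{\Sigma_k}_{op}\le eq/k\qquad(1\le k\le p).
\end{equation}

If $\Sigma_k=0$, all later choices are arbitrary. Otherwise let
$\varphi_k=\tr\Sigma_k^{q+1}$. The residuals $w_y=\tilde y-Q_k\tilde y$ have
length at most one, and $\Sigma_k=\sum_y\lambda_yw_yw_y^\top$. Thus
\[
\sum_y\lambda_y\scal{w_y}{\Sigma_k^{q+1}w_y}=\tr\Sigma_k^{q+2}
\ge\varphi_k^{1+1/q},
\]
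where the inequality is H\"older's, using $\tr\Sigma_k\le1$. We can therefore
choose $y$ such that the unit vector $w=w_y/|w_y|$ satisfies
$\scal w{\Sigma_k^{q+1}w}\ge\varphi_k^{1+1/q}$.

With this choice, $\Sigma_{k+1}$ is the compression of $\Sigma_k$ to $w^\perp$.
Let $(u_i)$ be an orthonormal basis of $w^\perp$ consisting of eigenvectors of
$\Sigma_{k+1}$. By Jensen's inequality,
\[
\varphi_{k+1}=\sum_i\scal{u_i}{\Sigma_ku_i}^{q+1}
\le\sum_i\scal{u_i}{\Sigma_k^{q+1}u_i}\le\varphi_k-\varphi_k^{1+1/q}.
\]
Since $(1-t)^{-1/q}\ge1+t/q$, we get
$\varphi_{k+1}^{-1/q}\ge\varphi_k^{-1/q}+1/q$ as long as $\varphi_{k+1}>0$.
Hence $\varphi_k\le(q/k)^q$, and for $k\le p$,
\[
\nor{\Sigma_k}_{op}\le(q/k)^{q/(q+1)}\le eq/k .
\]
This proves \eqref{greedy}.

\medskip\noindent\emph{Summing over scales.}
Let $J=\lfloor\log_2p\rfloor$ and decompose
\[
\tilde\xi=Q_1\tilde\xi+\sum_{j=1}^J(Q_{2^j}-Q_{2^{j-1}})\tilde\xi
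+(\tilde\xi-Q_{2^J}\tilde\xi).
\]
Every term lies in the graph of $M$. Write the terms as $(\xi_j,M\xi_j)/5$ for
$0\le j\le J$, and the last one as $(\xi_*,M\xi_*)/5$. Then
$\xi=\sum_j\xi_j+\xi_*$.

The centered Gaussian vector $\xi_j$ lies in the span of $2^j$ elements of $Y$.
Its covariance has operator norm at most $Cq2^{-j}$, by \eqref{greedy} for
$j\ge1$ and by $\tr\Sigma_0\le1$ for $j=0$. Remark~\ref{rem:compare} and
\eqref{subspace} give
\[
\E\psi_M(\xi_j)\le C\sqrt{q2^{-j}}\,\sqrt{2^j\log N/p}=C\sqrt{q\log N/p}.
\]
For the last term,
$\scal{Mx}{M\xi_*}-\scal x{\xi_*}=\scal{(-x,Mx)}{(\xi_*,M\xi_*)}$ is a centered
Gaussian with variance at most $Cq/p$, again by \eqref{greedy}. Taking the
maximum over at most $N$ points $x$ gives
$\E\psi_M(\xi_*)\le C\sqrt{q\log N/p}$. Adding these $J+2$ bounds proves
\eqref{proj}.
\end{proof}

\end{document}
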